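\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,natbib,parskip,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lhat}{\widehat{\ell}}
\newcommand{\Lhat}{\widehat{L}}
\newcommand{\xbar}{\overline{x}}
\newcommand{\ip}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Short Regret Analysis for Cooperative Semi-Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online combinatorial optimization on a network whose agents are activated at random and pass semi-bandit feedback to their neighbors.
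\citet{DC21} introduced the Coop-FTPL algorithm for this problem and bounded its regret after $T$ rounds by $2Q\sqrt{15mkT\log(k)(k\alpha_1/Q+m)}$.
Here actions are subsets of at most $m$ out of $k$ components, $\alpha_1$ is the independence number of the network, and $Q$ is the expected number of active agents.
We give a self-contained proof of their theorem from two short lemmas.
The main observation is that the resampling step of the algorithm already exhibits an independent set: the agents who succeed strictly before all their neighbors.
Both the bias and the variance of an agent's estimator can be charged to the probability that the agent belongs to this set.
The proof uses no convex duality and no separate graph-theoretic inequality.
It also removes the upper limit on the truncation parameter and, after retuning, improves the rate by a factor of $\sqrt{k/m}$.
\end{abstract}

\section{Introduction}

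When many agents face the same online decision problem, each can learn from what its neighbors observe.
In the cooperative semi-bandit model of \citet{DC21}, a random set of agents is active in every round.
Each of them picks an action from a set $\cA\subset\{0,1\}^k$, pays a linear loss, and shows its neighbors the losses of the components it picked.
Their algorithm, Coop-FTPL, runs Follow The Perturbed Leader (FTPL) at every agent and estimates the losses by a cooperative form of geometric resampling.
Their main result is that, with learning rate $\eta$ and truncation parameter $\beta\le 1/(\eta k)$, the network regret satisfies
\begin{equation}\label{e:original}
R_T\le \frac{3Qm\log k}{\eta}+3Q\eta kT\Bigl(\frac{k}{Q}\alpha_1+m\Bigr)+\frac{\alpha_1kT}{\beta}\;.
\end{equation}
The proof represents FTPL as mirror descent for a potential defined through its Fenchel conjugate, invokes the regret bound of mirror descent, and estimates the Hessian of the conjugate.
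It then uses four lemmas on geometric random variables and the estimator, and two on independence numbers.

We prove a bound that is at least as strong as \eqref{e:original} term by term (Theorem~\ref{t:main}), for the same algorithm, in two steps.
The first is an inequality for FTPL on a fixed sequence of nonnegative losses (Lemma~\ref{l:ftpl}), which condenses an argument of \citet{NB13}.
The second contains everything about the estimator and the network (Lemma~\ref{l:race}).
It views resampling as a race, in which an agent wins if it succeeds before all its neighbors.
Bias and variance are both controlled by a single moment of the waiting time.
Weighted as it is in the regret, this moment is at most the agent's probability of winning, and at most $\alpha_1$ agents can win.

The original theorem, with its tuning and constants, follows at once (Corollary~\ref{c:original}).
Beyond elementary inequalities, we take for granted only the mean and variance of a geometric random variable.

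\section{Related work}

FTPL goes back to \citet{H57}.
The method of comparing it with a leader who sees one round ahead, and of bounding the difference by translating the perturbation density, is that of \citet{KV05}.
\citet{NB13,NB16} introduced geometric resampling and obtained single-agent regret of order $m\sqrt{kT\log(ek/m)}$ with exponential perturbations.
They translate the density only along the components of one action, a device they trace to \citet[Corollary~4.5]{CL06}.
Lemma~\ref{l:ftpl} is their argument for Laplace perturbations, written in terms of the expected maximum as in \citet{ALST14}.
We claim no novelty for it, and the gain of $\sqrt{k/m}$ comes from their device.
\citet{KNVM14} use FTPL with resampling when a feedback graph links the components.
The route through mirror descent taken by \citet{DC21} follows \citet[Chapter~30]{LS20}.

Independence numbers usually enter regret bounds through the inequality $\sum_v p(v)/P(v)\le\alpha_1$, where $P(v)$ is the sum of the weights $p(w)$ over the closed neighborhood of $v$ \citep{MS11,ACGMMS17}.
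In cooperative problems the denominator is instead $1-\prod_w(1-p(w))$.
\citet{CGM19} reduce this case to the previous one by treating $P(v)<1$ and $P(v)\ge1$ separately, and the same two steps appear in the later work of \citet{CCD24}.
\citet{DC21} use the first inequality for the bias and the second for the variance.

That the local minima of random labels form an independent set is the idea behind Boppana's proof of the Caro--Wei bound \citep[see][]{AS04} and behind the algorithm of \citet{L86}.
A weighted version with continuous labels, which selects $v$ with probability $p(v)/P(v)$, is due to \citet{EHMPRR12}; see also \citet[Lemma~2]{BHR18}.
Our contribution is to take the algorithm's own resampling times as the labels, and to charge both errors of the estimator directly to the resulting set.

We know of no earlier proof of \eqref{e:original} other than the original one.
That proof could be shortened by putting the analysis of Neu and Bart\'ok in place of mirror descent.
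The result would still go through the exact mean of a truncated geometric variable, an exponential estimate of the bias, and the two graph inequalities.
Lemma~\ref{l:race} replaces all four.

\section{Cooperative semi-bandit setting}

We use the model and notation of \citet{DC21}.
The agents are the vertices $v\in\cV$ of a finite undirected graph $\cG$.
We write $\cN(v)$ for the set consisting of $v$ and its neighbors, and $\alpha_1$ for the largest size of a set of pairwise non-adjacent agents.
The decision set $\cA\subset\{0,1\}^k$ is nonempty, and each of its elements has at most $m$ ones, where $1\le m\le k$.
Loss vectors $\ell_1,\ell_2,\ldots\in[0,1]^k$ are fixed in advance.

In round $t$, each agent $v$ joins the active set $\cS_t$ with probability $q(v)$, independently of the other agents and of the past.
We set $Q=\sum_v q(v)$ and assume $Q>0$.
Every $w\in\cS_t$ plays some $x_t(w)\in\cA$, and the agents in $\cN(w)$ see $\ell_t(i)$ for all $i$ with $x_t(i,w)=1$.
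Neighbors may then exchange messages.
The network regret is
\[
R_T=\max_{a\in\cA}\E\Biggl[\sum_{t=1}^T\sum_{v\in\cS_t}\ip{x_t(v)-a,\ell_t}\Biggr]\;.
\]
We write $\E_t$ for expectation given rounds $1,\ldots,t-1$, and $u_+=\max\{u,0\}$.

\section{Coop-FTPL and upper bound}

In this section we recall the algorithm, prove the two lemmas, and combine them.

\subsection{The algorithm}

Let $\zeta(z)=2^{-k}e^{-\|z\|_1}$ be the Laplace density on $\R^k$, and let $h(z)$ be a maximizer of $\ip{a,z}$ over $a\in\cA$, with ties broken by a fixed rule.
Ties occur only on finitely many hyperplanes, so they have probability zero under any translate of $\zeta$.
The parameters are a learning rate $\eta>0$ and a cap $\beta\ge1$ on the number of resampling trials.
Every agent starts from $\Lhat_0(v)=0$, and round $t$ has three steps.

\begin{enumerate}[topsep=0pt]
\item \emph{Prediction.} Each active agent $v$ draws a fresh $Z_t(v)\sim\zeta$ and plays $x_t(v)=h\bigl(Z_t(v)-\eta\Lhat_{t-1}(v)\bigr)$.

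\item \emph{Resampling.} For each component $i$, each agent $w$ runs a sequence of trials with fresh, independent randomness.
A trial draws $z\sim\zeta$ and a coin of bias $q(w)$.
It succeeds if the coin shows $1$ and component $i$ of $h\bigl(z-\eta\Lhat_{t-1}(w)\bigr)$ is $1$.
If $G_t(i,w)\in\{1,2,\ldots,\infty\}$ is the index of the first success, $w$ reports $K_t(i,w)=\min\{G_t(i,w),\beta\}$ to its neighbors.

\item \emph{Update.} Let $B_t(i,v)$ be the indicator that some active $w\in\cN(v)$ has $x_t(i,w)=1$.
Agent $v$ sets
\[
\lhat_t(i,v)=\ell_t(i)\,B_t(i,v)\min_{w\in\cN(v)}K_t(i,w)\;,\qquad \Lhat_t(v)=\Lhat_{t-1}(v)+\lhat_t(v)\;.
\]
\end{enumerate}

An implementation runs only the trials that it needs, but in the analysis we regard all of them as drawn.
Define
\[
\xbar_t(v)=\int h\bigl(z-\eta\Lhat_{t-1}(v)\bigr)\zeta(z)\,\mathrm{d}z\;,\qquad p_t(i,v)=q(v)\,\xbar_t(i,v)\;.
\]
Given the past, $p_t(i,v)$ is the probability that $v$ is active and plays component $i$.
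It is also the success probability of each trial of $v$ for that component.

\subsection{A direct bound for FTPL}

The first lemma concerns a deterministic sequence of losses. Throughout, $\lambda=\log(k/m)+1/2$.

\begin{lemma}\label{l:ftpl}
Let $y_1,\ldots,y_T\in[0,\infty)^k$, $Y_t=y_1+\cdots+y_t$, and $\xbar_t=\E[h(Z-Y_{t-1})]$, where $Y_0=0$ and $Z\sim\zeta$. Then, for all $a^\star\in\cA$,
\[
\sum_{t=1}^T\ip{\xbar_t-a^\star,y_t}\le m\lambda+m\sum_{t=1}^T\sum_{i=1}^k\xbar_t(i)\,y_t(i)^2\;.
\]
\end{lemma}

\begin{proof}
Let $P_t(a)=\bbP[h(Z-Y_{t-1})=a]$.
Fix $a\in\cA$, and let $u$ be the vector with components $a(i)y_t(i)$.
If $a$ is a maximizer for $z-Y_{t-1}$, then it is one for $z+u-Y_t$, because the second vector is obtained from the first by lowering only components that $a$ does not use.
Since $\zeta(z+u)\ge e^{-\|u\|_1}\zeta(z)$ and $\|u\|_1=\ip{a,y_t}$, integrating over these $z$ gives
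\begin{equation}\label{e:shift}
P_{t+1}(a)\ge e^{-\ip{a,y_t}}P_t(a)\ge\bigl(1-\ip{a,y_t}\bigr)P_t(a)\;.
\end{equation}
Let $\Phi_t=\E[\max_{a\in\cA}\ip{a,Z-Y_t}]$.
Bound the maximum in $\Phi_{t-1}$ from below by taking $a=h(Z-Y_t)$.
Then use \eqref{e:shift} and the Cauchy--Schwarz inequality $\ip{a,y_t}^2\le m\sum_i a(i)y_t(i)^2$ to get
\[
\Phi_{t-1}-\Phi_t\ge\sum_{a\in\cA}P_{t+1}(a)\ip{a,y_t}\ge\ip{\xbar_t,y_t}-m\sum_{i=1}^k\xbar_t(i)\,y_t(i)^2\;.
\]
Summing over $t$, we are left to show that $\Phi_0-\Phi_T\le m\lambda+\ip{a^\star,Y_T}$.
As $Z$ is centered, $\Phi_T\ge-\ip{a^\star,Y_T}$.
With $c=\log(k/m)\ge0$, every $a\in\cA$ satisfies $\ip{a,Z}\le mc+\sum_i(Z(i)-c)_+$, so $\Phi_0\le mc+ke^{-c}/2=m\lambda$.
\end{proof}

\subsection{The estimator as a race}

The second lemma bounds the bias and the second moment of the estimators over the whole network.

\begin{lemma}\label{l:race}
Fix a round $t$ and a component $i$, and write $p(v)=p_t(i,v)$. Then $\E_t[\lhat_t(i,v)]\le\ell_t(i)$ for all $v\in\cV$, and
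\[
\sum_{v\in\cV}p(v)\,\E_t\bigl[\ell_t(i)-\lhat_t(i,v)\bigr]\le\frac{\alpha_1}{\beta}\;,
\qquad
\sum_{v\in\cV}p(v)\,\E_t\bigl[\lhat_t(i,v)^2\bigr]\le2\alpha_1+\sum_{v\in\cV}p(v)\;.
\]
\end{lemma}

\begin{proof}
All probabilities are conditional on the past.
Say that $v$ \emph{wins} if $G_t(i,v)<G_t(i,w)$ for all $w\in\cN(v)\setminus\{v\}$, and let $\pi(v)$ be the probability of this event.
Two adjacent agents cannot both win, so
\begin{equation}\label{e:winners}
\sum_{v\in\cV}\pi(v)\le\alpha_1\;.
\end{equation}
Fix $v$ and put $B=B_t(i,v)$ and $H=\min_{w\in\cN(v)}G_t(i,w)$, so that $\lhat_t(i,v)=\ell_t(i)B\min\{H,\beta\}$.
The indicator $B$ has mean $b=1-\prod_{w\in\cN(v)}(1-p(w))$.
If $b=0$, then $p(v)=0$ and $\lhat_t(i,v)=0$ almost surely, so we may ignore $v$.
Otherwise $H$, the first trial in which some member of $\cN(v)$ succeeds, is geometric with parameter $b$ and independent of $B$. Hence
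\[
\E_t[BH]=1\;,\qquad \E_t\Bigl[B\tbinom{H}{2}\Bigr]=\frac{1-b}{b}\;.
\]
The first identity gives $\E_t[\lhat_t(i,v)]\le\ell_t(i)$.
Agent $v$ wins when it is the only member of $\cN(v)$ to succeed in trial $H$, so the second identity gives
\begin{equation}\label{e:charge}
\pi(v)=\frac{p(v)\prod_{w\in\cN(v)\setminus\{v\}}(1-p(w))}{b}\ge p(v)\,\frac{1-b}{b}=p(v)\,\E_t\Bigl[B\tbinom{H}{2}\Bigr]\;.
\end{equation}
Now
\[
H-\min\{H,\beta\}\le\frac1\beta\binom{H}{2}\;,\qquad H^2=H+2\binom{H}{2}\;.
\]
The inequality holds for $H=1$ because $\beta\ge1$, and for $H\ge2$ because $\beta(H-\beta)\le H^2/4\le\binom H2$.
Multiply both relations by $p(v)B$ and take expectations. By \eqref{e:charge} and $\ell_t(i)\in[0,1]$,
\[
p(v)\,\E_t\bigl[\ell_t(i)-\lhat_t(i,v)\bigr]\le\frac{\pi(v)}{\beta}\;,\qquad
p(v)\,\E_t\bigl[\lhat_t(i,v)^2\bigr]\le p(v)+2\pi(v)\;.
\]
Sum over $v$ and apply \eqref{e:winners}.
\end{proof}

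\subsection{Analysis}

The regret bound follows by applying Lemma~\ref{l:ftpl} to each agent and Lemma~\ref{l:race} to each round and component.

\begin{theorem}\label{t:main}
For all $\eta>0$ and $\beta\ge1$, Coop-FTPL with Laplace perturbations satisfies
\[
R_T\le\frac{Qm}{\eta}\Bigl(\log\frac km+\frac12\Bigr)+\eta mT\,(2k\alpha_1+mQ)+\frac{\alpha_1kT}{\beta}\;.
\]
\end{theorem}

\begin{proof}
Let $a\in\cA$ attain the maximum in the definition of $R_T$.
Activations are independent of the perturbations and of the past, so
\[
R_T=\sum_{v\in\cV}q(v)\,\E\Biggl[\sum_{t=1}^T\ip{\xbar_t(v)-a,\ell_t}\Biggr]\;.
\]
For every agent $v$ and every realization of the process, Lemma~\ref{l:ftpl} with $y_t=\eta\lhat_t(v)$ gives
\[
\sum_{t=1}^T\ip{\xbar_t(v)-a,\lhat_t(v)}\le\frac{m\lambda}{\eta}+\eta m\sum_{t=1}^T\sum_{i=1}^k\xbar_t(i,v)\,\lhat_t(i,v)^2\;.
\]
Add $\sum_t\ip{\xbar_t(v)-a,\ell_t-\lhat_t(v)}$ to both sides and take expectations.
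On the right we may drop $a$, because $\E_t[\lhat_t(v)]\le\ell_t$ componentwise.
Multiplying by $q(v)$, summing over $v$, and applying Lemma~\ref{l:race}, we obtain
\begin{align*}
R_T&\le\frac{Qm\lambda}{\eta}+\E\Biggl[\sum_{t=1}^T\sum_{i=1}^k\sum_{v\in\cV}p_t(i,v)\,\E_t\Bigl[\ell_t(i)-\lhat_t(i,v)+\eta m\,\lhat_t(i,v)^2\Bigr]\Biggr]\\
&\le\frac{Qm\lambda}{\eta}+\E\Biggl[\sum_{t=1}^T\sum_{i=1}^k\Bigl(\frac{\alpha_1}{\beta}+2\eta m\alpha_1+\eta m\sum_{v\in\cV}p_t(i,v)\Bigr)\Biggr]\;.
\end{align*}
Finally, $\sum_{i,v}p_t(i,v)\le mQ$, since $\|\xbar_t(v)\|_1\le m$.
\end{proof}

We now read off the original statement.
It leaves the conditions $k\ge2$ and $\beta\ge1$ implicit, and Appendix~\ref{s:degenerate} shows that \eqref{e:original} can fail without either of them.

\begin{corollary}[{\citealp[Theorem~1]{DC21}}]\label{c:original}
Let $k\ge2$. Inequality \eqref{e:original} holds for all $\eta>0$ and $\beta\ge1$, whether or not $\beta\le1/(\eta k)$.
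Moreover, with $W=k\alpha_1/Q+m$, the choice
\[
\eta=\sqrt{\frac{3m\log k}{5kTW}}\;,\qquad\beta=\Bigl\lfloor\frac1{k\eta}\Bigr\rfloor
\]
gives $R_T\le2Q\sqrt{15\,mkTW\log k}$.
\end{corollary}

\begin{proof}
Since $\lambda\le3\log k$ and $m\le k$, each term in Theorem~\ref{t:main} is at most the corresponding term of \eqref{e:original}.
For the tuning, suppose first that $k\eta\le1$. Then $\beta\ge1$ and $1/\beta\le2k\eta$, so \eqref{e:original} gives
\[
R_T\le\frac{3Qm\log k}{\eta}+5Q\eta kTW=2Q\sqrt{15\,mkTW\log k}\;.
\]
If $k\eta>1$, the same bound holds for any predictions, because $R_T\le QmT\le5Q\eta kTW$.
\end{proof}

Theorem~\ref{t:main} also allows a better tuning. Taking $\eta=\sqrt{\lambda/(T(3k\alpha_1/Q+m))}$ and $\beta=\lceil1/(m\eta)\rceil$ gives
\begin{equation}\label{e:retuned}
R_T\le2Qm\sqrt{T\Bigl(\log\frac km+\frac12\Bigr)\Bigl(\frac{3k}{Q}\alpha_1+m\Bigr)}\;.
\end{equation}

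We end with a remark on independence and computation.
The original proof factors the expectation of a product of the waiting times for components $i$ and $j$, a step that needs a correction when $i=j$.
No such product occurs above, and independence across components is never used.
An agent may therefore reuse the same draws for all $k$ components, which takes at most $\lceil\beta\rceil+1$ evaluations of $h$ per round.
Under either tuning, the total number of evaluations per agent is $O(T^{3/2})$ when the other parameters are fixed.

\section{Conclusions and open problems}

The regret bound of Coop-FTPL follows from a translation of the Laplace density and from the fact that two neighbors cannot both win the resampling race.
When $mQ\le k\alpha_1$, the rate \eqref{e:retuned} exceeds the lower bound $\Omega\bigl(Q\sqrt{mkT\alpha_1/Q}\bigr)$ of \citet[Theorem~2]{DC21} by a factor of order $\sqrt{m\log(ek/m)}$, in place of $\sqrt{k\log k}$.
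The same factor appears in the single-agent bound of \citet{NB16}, and our argument does not remove it.
The tuning also still depends on $\alpha_1$ and $Q$.
Since an agent sees the truncated waiting times of its neighbors, it would be interesting to know whether it can set its learning rate from the outcomes of its own races.

\appendix

\section{Degenerate values of the parameters}\label{s:degenerate}

This appendix is not used in the proofs. It shows that the conditions $k\ge2$ and $\beta\ge1$ cannot be dropped from \eqref{e:original}.

For $k=1$, take one agent who is always active, $\cA=\{0,1\}$, $T=1$, and $\ell_1=1$.
Then $R_1=1/2$.
With $\beta=1/\eta=15$, the right-hand side of \eqref{e:original} is $7/15$.
Theorem~\ref{t:main} remains valid for $k=1$.

A cap $\beta<1$ has no meaning as a number of trials, but one could still insert it in the formula $K_t(i,w)=\min\{G_t(i,w),\beta\}$.
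Take a clique of $T^2$ agents who are always active, $k=2$, $m=1$, $\cA=\{(1,0),(0,1)\}$, and $\ell_t=(1,0)$ for all $t$.
Let $\eta=T^{-1/2}$ and $\beta=1/T$.
Then $\eta\Lhat_t(1,v)\le1$ and $\Lhat_t(2,v)=0$ for all $t\le T$, so every agent plays $(1,0)$ with probability at least $\bbP[Z(1)-Z(2)>1]>0$ in every round.
Thus $R_T=\Omega(T^3)$, while the right-hand side of \eqref{e:original} is $O(T^{5/2})$.

\end{document}
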